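\documentclass[reqno]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Rl}{\mathbb{R}^l}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ell}{\mathcal{L}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\one}{\mathbf{1}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Regularity for Impulse Control of\\ Nondegenerate Diffusions with Finite-Variation Jumps}
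\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Davis, Guo and Wu proved that the value function of a discounted impulse control problem belongs to $W^{2,p}_{\loc}(\Rn)$ for every $p<\infty$. Their setting is a uniformly elliptic jump diffusion with integrable jumps, Lipschitz data, a coercive subadditive transaction cost with a fixed part, and a sufficiently large discount rate. We give a short proof, in which the solution of a linear resolvent equation serves as a viscosity test function. No obstacle problem is solved and no uniqueness theorem for viscosity solutions is used. The proof also removes their additional hypothesis that the diffusion coefficient be locally $C^{1,1}$.
\end{abstract}

\section{Introduction}

We revisit the theorem of Davis, Guo and Wu \cite{DGW10} on the smoothness of the optimal cost when a jump diffusion in $\Rn$ is controlled by impulses.

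Left to itself, the state follows
\begin{equation}\label{sde}
dX(t)=\mu(X(t^-))\,dt+\sigma(X(t^-))\,dW(t)+\int_{\Rl}j(X(t^-),z)\,\widetilde N(dt,dz),\qquad X(0)=x.
\end{equation}
The noise consists of a Brownian motion $W$ in $\R^m$ and an independent Poisson random measure $N$ with intensity $dt\,\nu(dz)$. The measure $\nu$ may be infinite, and $\widetilde N=N-dt\,\nu(dz)$. A control $V=(\tau_i,\xi_i)_{i\ge1}$ adds $\xi_i$ to the state at time $\tau_i$. If $X^V$ is the resulting process, the cost and the value function are
\begin{equation}\label{value}
J_x[V]=\E\Big[\int_0^\infty e^{-rt}f(X^V(t))\,dt+\sum_{i\ge1}e^{-r\tau_i}B(\xi_i)\Big],\qquad u(x)=\inf_V J_x[V].
\end{equation}

\paragraph{The HJB equation and earlier work.}
Dynamic programming leads to
\begin{equation}\label{HJB}\tag{HJB}
\max\{\Ell u-f,\;u-\M u\}=0\quad\text{in }\Rn,
\end{equation}
where, with $A=\frac12\sigma\sigma^{\mathsf T}$,
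\begin{align*}
\M\vf(x)&=\inf_{\xi\in\Rn}\{\vf(x+\xi)+B(\xi)\},\\
\Ell\vf&=-\tr(AD^2\vf)-\mu\cdot D\vf+r\vf-\int_{\Rl}\big[\vf(\cdot+j(\cdot,z))-\vf-j(\cdot,z)\cdot D\vf\big]\,\nu(dz).
\end{align*}
The viscosity theory of this equation is developed in \cite{OS,Sey09}. The regularity question is what happens at the free boundary between $\{u<\M u\}$ and $\{u=\M u\}$.

For diffusions without jumps in a bounded domain, with nonnegative impulses, local $C^{1,1}$ regularity is due to Caffarelli and Friedman \cite{CF}; see also Jain \cite{Jain}. Guo and Wu \cite{GW09} obtained $W^{2,p}_{\loc}$ regularity for diffusions in $\Rn$ with unrestricted impulses. The theorem of \cite{DGW10} allows jumps of finite variation. Chen and Guo \cite{CG13} treated a finite horizon. Bayraktar, Emmerling and Menaldi \cite{BEM13} reached jumps of infinite variation, but they require Lipschitz derivatives of the coefficients and a semiconcave $f$, so their theorem does not contain that of \cite{DGW10}.

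The proof in \cite{DGW10} has three stages. First, in $\{u<\M u\}$, a theorem of Ishii \cite{Ish95} and the comparison principle for viscosity solutions identify $u$ with a strong solution, which is then upgraded to a classical one. Second, $\M u$ is shown to be semiconcave and is mollified. Third, a regularity theorem for the obstacle problem is proved. That stage uses a nonlinear penalization, a fixed point argument, Bony's maximum principle, and the stability and uniqueness of viscosity solutions.

\paragraph{This work.}
Under the standing assumptions (A1)--(A5) of \cite{DGW10}, recalled below, we prove that $u\in W^{2,p}_{\loc}(\Rn)$ for all $p<\infty$ (Theorem~\ref{thm main}). This is \cite[Theorem 5.6]{DGW10} without its extra hypothesis $\sigma\in C^{1,1}_{\loc}$.

The proof rests on one observation. Let $L$ be the differential part of $\Ell$, and suppose that $|Lu|\le\Lambda$ in a ball in the viscosity sense. Solve the \emph{linear} equation $v+\ve Lv=u$ with $v=u$ on the boundary. Testing with $v$ at the extrema of $u-v$ gives $|u-v|\le\ve\Lambda$. By the equation, this says that $|Lv|\le\Lambda$ everywhere, so the Calder\'on--Zygmund estimate applies uniformly in $\ve$. This observation (Lemma~\ref{lem linear}) replaces both the identification argument and the entire obstacle problem. Its hypothesis concerns only test functions, so the semiconcavity and mollification of $\M u$ are not needed either. A second derivative test takes their place.

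Several ingredients are borrowed. Transferring regularity from the target of an optimal impulse back to its origin is the idea of \cite{GW09}. The bootstrap in Theorem~\ref{thm C} is that of \cite{DGW10}, with a shorter estimate. Two-sided bounds on $Lu$ in obstacle problems go back to Lewy and Stampacchia \cite{LS70}, and are used in distributional form in \cite{GW09,BEM13}. Schikorra \cite{Sch18} considers them in viscosity form and deduces $C^{1,\alpha}$ regularity by blow-up. The function $v$ is the resolvent approximation of Yosida \cite{Yos48}. The simplification comes from using it as the test function.

\section{Assumptions and Notation}\label{sec assumptions}

Let $(\F_t)$ be the usual augmentation of the filtration generated by $W$ and $N$. A control is \emph{admissible} if $0<\tau_1<\tau_2<\cdots$ are stopping times tending to infinity a.s.\ and each $\xi_i$ is $\F_{\tau_i}$-measurable. The infimum in \eqref{value} is over these controls. The following hypotheses are in force everywhere below; $\|\cdot\|$ is the Frobenius norm.

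\begin{itemize}
\item[\textbf{(A1)}] There are constants $C_\mu,C_\sigma>0$ and a positive function $C_j\in L^1(\nu)\cap L^2(\nu)$ such that, for all $x,y,z$,
\[
|\mu(x)-\mu(y)|\le C_\mu|x-y|,\quad \|\sigma(x)-\sigma(y)\|\le C_\sigma|x-y|,\quad |j(x,z)-j(y,z)|\le C_j(z)|x-y|.
\]
Moreover $j(x,\cdot)\in L^1(\nu)$ for each $x$.
\item[\textbf{(A2)}] For some $\lambda>0$, $\xi\cdot A(x)\xi\ge\lambda|\xi|^2$ for all $x,\xi\in\Rn$.
\item[\textbf{(A3)}] $f$ is nonnegative and Lipschitz, with constant $C_f$.
\item[\textbf{(A4)}] $B:\Rn\to\R$ is continuous away from $0$ and tends to infinity at infinity, $K:=\inf B>0$, and
\[
B(\xi+\eta)+K\le B(\xi)+B(\eta)\qquad\text{for all }\xi,\eta\in\Rn.
\]
\item[\textbf{(A5)}] $r>\kappa:=2C_\mu+C_\sigma^2+\int C_j^2\,d\nu$.
\end{itemize}

Put $\bar\mu(x)=\mu(x)-\int j(x,z)\,\nu(dz)$. We write $\Ell=L+r-I$, where
\[
L\vf=-\tr(AD^2\vf)-\bar\mu\cdot D\vf,\qquad I\vf(x)=\int_{\Rl}\big[\vf(x+j(x,z))-\vf(x)\big]\,\nu(dz).
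\]
By (A1), the coefficients of $L$ are locally Lipschitz, and
\begin{equation}\label{jbound}
|j(x,z)|\le|j(0,z)|+C_j(z)|x|.
\end{equation}
Dominated convergence then shows that $I\vf$ is continuous whenever $\vf$ is Lipschitz on $\Rn$.

Besides the Sobolev embedding, we use two textbook facts about linear equations. Let $U$ be an open ball, $0<\alpha<1$ and $1<p<\infty$.

\begin{itemize}
\item[\textbf{(S)}] \cite[Theorem 6.13]{GT} If $c>0$ and $F\in C^\alpha(\overline U)$, then $Lv+cv=F$ has a solution $v\in C^{2,\alpha}_{\loc}(U)\cap C(\overline U)$ with any prescribed continuous boundary values.
\item[\textbf{(CZ)}] \cite[Theorem 9.11]{GT} For each open $U'\Subset U$ there is a constant $C$ such that
\[
\|v\|_{W^{2,p}(U')}\le C\big(\|v\|_{L^p(U)}+\|Lv\|_{L^p(U)}\big)\qquad\text{for all }v\in C^2(U).
\]
\end{itemize}

\section{Preliminary Results}

The two lemmas of this section are essentially contained in \cite{GW09,DGW10}. We include their proofs.

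\begin{lemma}\label{lem lip}
Let $C_u=C_f/(r-\kappa/2)$. Then $J_x[V]\le J_y[V]+C_u|x-y|$ for all $x,y$ and all admissible $V$. The functions $u$ and $\M u$ are finite, nonnegative and Lipschitz with constant $C_u$.
\end{lemma}

\begin{proof}
Let $Z$ be the difference of the processes started at $x$ and $y$ under the same control. The impulses cancel in $Z$. It\^o's formula, localization and Gronwall's inequality give $\E|Z(t)|^2\le e^{\kappa t}|x-y|^2$, and the first claim follows.

For finiteness, let $q(x)=(1+|x|^2)^{1/2}$. We have $|Dq|\le1$ and $q(x+h)\le q(x)+h\cdot Dq(x)+|h|^2/(2q(x))$. Using this with $h=j(x,z)-j(0,z)$ in the jump term, we see that the generator $I-L$ of \eqref{sde} satisfies
\[
(I-L)q\le|\mu|+\frac{\|\sigma\|^2}{2q}+\int_{\Rl}\Big(2|j(0,z)|+\frac{C_j(z)^2|x|^2}{2q}\Big)\nu(dz)\le C+\frac\kappa2\,q .
\]
Hence $\E\,q(X(t))=O(e^{\kappa t/2})$, and the control $\tau_i=i$, $\xi_i=0$ has finite cost. Thus $u$, and then $\M u$, is a finite infimum of nonnegative $C_u$-Lipschitz functions.
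\end{proof}

In particular the \emph{continuation region} $\C=\{u<\M u\}$ is open. The \emph{action region} is $\A=\{u=\M u\}$.

\begin{lemma}\label{lem target}
For every ball $U$ there is a compact set $\Gamma\subset\C$ with the following property. For each $x\in U\cap\A$ there is $y\in\Gamma$ such that
\begin{equation}\label{transfer}
\M u(x+h)-\M u(x)\le u(y+h)-u(y)\qquad\text{for all }h\in\Rn.
\end{equation}
\end{lemma}

\begin{proof}
Choose $R$ such that $B(\xi)>1+\sup_Uu$ for $|\xi|>R$, and set
\[
\Gamma=\{y:\ \dist(y,U)\le R,\ \ u(y)\le\M u(y)-K\}.
\]
Let $x\in U\cap\A$. Since $u\ge0$, a minimizing sequence for $\M u(x)$ has a limit point $\xi$ with $|\xi|\le R$. From $u(x)=\M u(x)\ge u(x+\xi)+K$ we get $\xi\ne0$. So $B$ is continuous at $\xi$, and $\M u(x)=u(y)+B(\xi)$ with $y=x+\xi$. Together with $\M u(x+h)\le u(y+h)+B(\xi)$, this gives \eqref{transfer}. Finally, for every $\eta$,
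\[
u(y)+B(\xi)=\M u(x)\le u(y+\eta)+B(\xi+\eta)\le u(y+\eta)+B(\eta)+B(\xi)-K,
\]
so $y\in\Gamma$.
\end{proof}

\section{Viscosity Inequalities}

\begin{definition}
Let $w$ and $F$ be continuous in an open set $U$. We say that $Lw\le F$ in $U$ \emph{in the viscosity sense} if $L\vf(x)\le F(x)$ whenever $x\in U$, $\vf$ is $C^2$ near $x$, and $w-\vf$ has a local maximum at $x$. The inequality $Lw\ge F$ is defined in the same way with local minima.
\end{definition}

As in \cite{DGW10}, we regard the jump term as part of the data. By Lemma~\ref{lem lip}, the function
\[
g:=f+Iu-ru
\]
is continuous on $\Rn$. The statement that $u$ is a viscosity solution of \eqref{HJB} then reads as follows.

\begin{theorem}\label{thm visc}
We have $u\le\M u$, so that $\Rn=\C\cup\A$. In the viscosity sense,
\[
Lu\le g\quad\text{in }\Rn,\qquad\qquad Lu\ge g\quad\text{in }\C.
\]
\end{theorem}

This standard consequence of dynamic programming is also the starting point of \cite{DGW10}, where it is quoted from \cite{OS,Sey09}. Those sources work under somewhat different hypotheses, so Appendix~\ref{app} gives the usual derivation under (A1)--(A5). A reader who grants the theorem, as \cite{DGW10} does, can skip the appendix.

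\section{Regularity of the Value Function}

\subsection{A linear lemma}

\begin{lemma}\label{lem linear}
Let $U$ be an open ball, $0<\alpha<1$, $w,F\in C^\alpha(\overline U)$, and let $\Lambda\ge0$ be a constant. Suppose that
\[
F-\Lambda\le Lw\le F+\Lambda\quad\text{in $U$ in the viscosity sense.}
\]
Then $w\in W^{2,p}_{\loc}(U)$ for every $p<\infty$. If $\Lambda=0$, then $w\in C^{2,\alpha}_{\loc}(U)$ and $Lw=F$ classically.
\end{lemma}

\begin{proof}
For $\ve>0$, (S) provides $v_\ve\in C^{2,\alpha}_{\loc}(U)\cap C(\overline U)$ with
\begin{equation}\label{resolvent}
\ve\,(Lv_\ve-F)=w-v_\ve\quad\text{in }U,\qquad v_\ve=w\quad\text{on }\partial U.
\end{equation}
If the maximum of $w-v_\ve$ over $\overline U$ is positive, it is attained in $U$. There $v_\ve$ is a test function, so $Lv_\ve-F\le\Lambda$, and by \eqref{resolvent} the maximum is at most $\ve\Lambda$. Likewise the minimum is at least $-\ve\Lambda$. Using \eqref{resolvent} once more, we obtain
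\[
|w-v_\ve|\le\ve\Lambda\qquad\text{and}\qquad|Lv_\ve-F|\le\Lambda\qquad\text{throughout }U.
\]
If $\Lambda=0$, then $w=v_\ve$. In general, $v_\ve\to w$ uniformly as $\ve\to0$, and by (CZ) the functions $v_\ve$, $\ve\le1$, are bounded in $W^{2,p}(U')$ for all $U'\Subset U$ and $1<p<\infty$. Weak compactness gives $w\in W^{2,p}(U')$.
\end{proof}

\subsection{The continuation region and the whole space}

\begin{theorem}[$C^{2,\alpha}$-regularity in $\C$]\label{thm C}
Assume {\rm(A1)--(A5)}. Then $u\in C^{2,\alpha}_{\loc}(\C)$ for every $\alpha\in(0,1)$, and $\Ell u=f$ classically in $\C$.
\end{theorem}

\begin{proof}
Let $U_s$ denote the open ball of radius $s$ about a given point of $\C$, and fix $\delta\in(0,\frac12)$ with $U_{3\delta}\subset\C$. By Theorem~\ref{thm visc}, $Lu=g$ in $U_{3\delta}$ in the viscosity sense, and $g$ is bounded there. Lemma~\ref{lem linear} with $F=0$ and the Sobolev embedding give $u\in C^{1,\alpha}(\overline U_{2\delta})$. Consequently, for $x,x'\in\overline U_\delta$ and \emph{all} $h\in\Rn$,
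\[
\big|[u(x+h)-u(x)]-[u(x'+h)-u(x')]\big|\le C\,|h|\,|x-x'|^\alpha .
\]
Indeed, for $|h|\le\delta$ the left side equals $\big|\int_0^1[Du(x+sh)-Du(x'+sh)]\cdot h\,ds\big|$. For $|h|>\delta$ it is at most $2C_u|x-x'|\le(2C_u/\delta)|h||x-x'|^\alpha$.

Take $h=j(x,z)$. Replacing $u(x'+h)$ by $u(x'+j(x',z))$ costs at most $C_uC_j(z)|x-x'|$. Hence
\[
|Iu(x)-Iu(x')|\le|x-x'|^\alpha\int_{\Rl}\big(C|j(x,z)|+C_uC_j(z)\big)\,\nu(dz).
\]
By \eqref{jbound} the integral is bounded on $\overline U_\delta$, so $g\in C^\alpha(\overline U_\delta)$. Now apply Lemma~\ref{lem linear} in $U_\delta$ with $F=g$ and $\Lambda=0$.
\end{proof}

We can now state the main theorem.

\begin{theorem}[$W^{2,p}_{\loc}$-regularity]\label{thm main}
Assume {\rm(A1)--(A5)}. Then $u\in W^{2,p}(\co)$ for every bounded open set $\co\subset\Rn$ and every $1\le p<\infty$. In particular, $u\in C^1(\Rn)$.
\end{theorem}

\section{Proof of Theorem \ref{thm main}}

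Fix an open ball $U\supset\overline\co$, and let $\Gamma\subset\C$ be the compact set of Lemma~\ref{lem target}. By Theorem~\ref{thm C}, $Du$ and $D^2u$ are bounded on $\Gamma$. So there is a constant $\Lambda$ such that
\[
|g(x)|\le\Lambda\quad(x\in U),\qquad\big|\tr\big(A(x)D^2u(y)\big)+\bar\mu(x)\cdot Du(y)\big|\le\Lambda\quad(x\in U,\ y\in\Gamma).
\]
We claim that $-\Lambda\le Lu\le\Lambda$ in $U$ in the viscosity sense.

Theorem~\ref{thm visc} gives the upper bound everywhere in $U$, and the lower bound at points of $\C$. It remains to consider $x\in U\cap\A$ and a test function $\vf$ such that $u-\vf$ has a local minimum at $x$. Take $y\in\Gamma$ as in Lemma~\ref{lem target}. Since $u\le\M u$ with equality at $x$, for small $h$ we have
\[
\vf(x+h)-\vf(x)\le u(x+h)-u(x)\le\M u(x+h)-\M u(x)\le u(y+h)-u(y).
\]
The two ends of this chain are $C^2$ functions of $h$ near $0$, and both vanish at $0$. Therefore $D\vf(x)=Du(y)$ and $D^2\vf(x)\le D^2u(y)$. As $A(x)\ge0$,
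\[
L\vf(x)\ge-\tr\big(A(x)D^2u(y)\big)-\bar\mu(x)\cdot Du(y)\ge-\Lambda .
\]
This proves the claim. Lemma~\ref{lem linear} with $F=0$ yields $u\in W^{2,p}(\co)$, and the Sobolev embedding with $p>n$ yields $u\in C^1(\Rn)$. \qed

\appendix
\section{Proof of Theorem \ref{thm visc}}\label{app}

This is the classical dynamic programming argument; compare \cite{OS,Sey09,CG13}. Of the results above it uses only Lemma~\ref{lem lip}. Fix $x$, let $X$ solve \eqref{sde}, and for $\delta\in(0,1]$ put
\[
U_\delta=\{y:|y-x|<\delta\},\qquad T=\delta\wedge\inf\{t:X(t)\notin U_\delta\}.
\]
Then $0<T\le1$ a.s. For a stopping time $\theta\le T$ and a Lipschitz function $w$, write
\[
S_\theta w=\E\Big[\int_0^\theta e^{-rt}f(X(t))\,dt+e^{-r\theta}w(X(\theta))\Big].
\]

\emph{Step 1: Bellman's inequalities.} For every $\xi\in\Rn$,
\begin{equation}\label{dpp1}
u(x)\le S_Tu\qquad\text{and}\qquad u(x)\le S_T\big[u(\cdot+\xi)+B(\xi)\big].
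\end{equation}
To see this, fix $\ve>0$. By Lemma~\ref{lem lip} we can partition $\Rn$ into small cubes $Q_k$ and choose controls $V_k$ with $J_y[V_k]\le u(y)+\ve$ for all $y\in Q_k$. Wait until $T$, and for the second inequality apply the impulse $\xi$ at $T$. If the state is then in $Q_k$, follow $V_k$, driven by the increments of $(W,N)$ after $T$. These increments form a copy of $(W,N)$ independent of $\F_T$, so the cost exceeds the right side by at most $\ve$.

Since $\bar\mu$, $\sigma$ and $\int|j(\cdot,z)|\,\nu(dz)$ are bounded on $\overline U_1$, we have $\E|X(T)-x|\le C\sqrt\delta$. Letting $\delta\to0$ in the second inequality of \eqref{dpp1} proves $u\le\M u$.

In the other direction, for any admissible $V$ and $\theta=T\wedge\tau_1$,
\begin{equation}\label{dpp2}
J_x[V]\ge S_\theta u+\E\big[e^{-r\theta}(\M u-u)(X(\theta))\,\one_{\{\tau_1\le T\}}\big].
\end{equation}
Indeed, $X^V=X$ before $\theta$, and $X^V(\theta)=X(\theta)+\xi_1\one_{\{\tau_1\le T\}}$. Up to null sets, $\F_{\theta+t}$ is generated by $\F_\theta$ and the increments of $(W,N)$ on $(\theta,\theta+t]$, which are independent of $\F_\theta$. So, conditionally on $\F_\theta$, the impulses of $V$ strictly after $\theta$ form an admissible control for the new noise, with controlled process $X^V(\theta+\cdot)$. (This conditioning is written out on the canonical space in \cite[\S3.1]{CG13}.) The conditional cost after $\theta$ is therefore at least $e^{-r\theta}u(X^V(\theta))$. Since $B(\xi_1)+u(X(\theta)+\xi_1)\ge\M u(X(\theta))$, \eqref{dpp2} follows.

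\medskip
\emph{Step 2: Dynkin's formula.} If $\psi$ is Lipschitz on $\Rn$ and $C^2$ near $\overline U_\delta$, then for all stopping times $\theta\le T$,
\begin{equation}\label{dynkin}
S_\theta\psi=\psi(x)+\E\int_0^\theta e^{-rt}(f-\Ell\psi)(X(t))\,dt .
\end{equation}
The terms in $f$ cancel, and what remains is linear in $\psi$. For $\psi\in C^2_c(\Rn)$ it follows from It\^o's formula. If $\psi$ vanishes near $\overline U_\delta$, then $\Ell\psi=-I\psi$ on $\overline U_\delta$ and
\[
e^{-r\theta}\psi(X(\theta))=\int_{(0,\theta]\times\Rl}e^{-rt}\big[\psi\big(X(t^-)+j(X(t^-),z)\big)-\psi(X(t^-))\big]\,N(dt,dz).
\]
We may take expectations by \eqref{jbound}, and \eqref{dynkin} follows. A general $\psi$ is a sum of functions of these two kinds.

\medskip
\emph{Step 3: Test functions.} Let $\vf$ be $C^2$ near $x$. Adding a constant, we may assume $\vf(x)=u(x)$. Take a smooth $\chi:\Rn\to[0,1]$, supported in the unit ball and equal to $1$ near $0$, and for large $k$ set
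\[
\psi_k=u+\chi\big(k(\cdot-x)\big)(\vf-u).
\]
This function is Lipschitz and equals $\vf$ near $x$, so $\Ell\psi_k$ is continuous near $x$. Also $|\psi_k-u|(x+h)\le C|h|\one_{\{|h|\le1/k\}}$ with $C$ independent of $k$. By dominated convergence $I\psi_k(x)\to Iu(x)$, and hence
\[
(\Ell\psi_k-f)(x)\to L\vf(x)-g(x).
\]

Suppose that $u-\vf$ has a local maximum at $x$ and $L\vf(x)>g(x)$. For large $k$ and then small $\delta$, the function $\psi=\psi_k$ is $C^2$ near $\overline U_\delta$ and satisfies $\psi\ge u$ on $\Rn$ and $\Ell\psi>f$ on $\overline U_\delta$. By \eqref{dpp1} and \eqref{dynkin}, $u(x)\le S_T\psi<\psi(x)=u(x)$, a contradiction.

Suppose that $x\in\C$, that $u-\vf$ has a local minimum at $x$, and that $L\vf(x)<g(x)$. For large $k$ and then small $\delta,c>0$, the function $\psi=\psi_k$ is $C^2$ near $\overline U_\delta$, we have $\psi\le u$ on $\Rn$, and both $f-\Ell\psi\ge c$ and $\M u-u\ge c$ on $\overline U_\delta$. Let $V$ be admissible and $\theta=T\wedge\tau_1$. On $\{\tau_1<T\}$ we have $X(\theta)\in U_\delta$. So \eqref{dpp2}, \eqref{dynkin} and $u\le\M u$ give
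\[
J_x[V]\ge u(x)+ce^{-r}\,\E\big[\theta+\one_{\{\tau_1<T\}}\big]\ge u(x)+ce^{-r}\,\E T.
\]
Since $\E T>0$ does not depend on $V$, this contradicts the definition of $u(x)$. \qed

\end{document}
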